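\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={17cm,23cm},centering]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\lip}{Lip}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\essacc}{ess\,acc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title{A short construction of pathological subgradient dynamics\\ for Lipschitz path-differentiable functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

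\begin{abstract}
R\'ios-Zertuche proved that a bounded sequence of the vanishing stepsize subgradient method can diverge for a Whitney stratifiable function with the Kurdyka--\L{}ojasiewicz property. He also proved that, for a path-differentiable function, it can have non-critical limit points, divergent values and a fractal accumulation set, with no slowdown and no oscillation compensation.

We give a short proof of these results. Our objective for the second one is a linear function plus bumps with disjoint supports. The construction works for every admissible sequence of step sizes and every Hausdorff dimension strictly between $1$ and $2$. It also shows that the accumulation set and the essential accumulation set can differ under the weak Sard condition.
\end{abstract}

\section{Introduction}\label{sec:intro}

Bolte, Pauwels and R\'ios-Zertuche \cite{BPR} described the long-run behavior of the subgradient method for objectives that obey a chain rule along Lipschitz curves; without such a rule very little can be said \cite{DD}. R\'ios-Zertuche \cite{RZ} then marked the limits of that description with two planar examples, one on a circle and a much more intricate one on a fractal. The purpose of this paper is to reach his conclusions by a shorter route. Item numbers quoted from \cite{RZ} are those of the arXiv version of July 2020.

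\medskip
We use the terminology of \cite{BPR,RZ}. Let $f\colon\R^2\to\R$ be locally Lipschitz. Its \emph{Clarke subdifferential} $\partial^cf(x)$ is the convex hull of all limits of gradients $\nabla f(y_j)$ taken at differentiability points $y_j\to x$. Its \emph{critical set} is $\crit f=\{x:0\in\partial^cf(x)\}$.

\begin{defn}[Subgradient sequences]
Step sizes $\varepsilon_i>0$ are \emph{admissible} if $\varepsilon_i\to0$ and $\sum_i\varepsilon_i=+\infty$. A \emph{subgradient sequence} with these step sizes is a solution of $x_{i+1}=x_i-\varepsilon_iv_i$ with $v_i\in\partial^cf(x_i)$.
\end{defn}

\begin{defn}[Path differentiability, weak Sard condition]
We call $f$ \emph{path-differentiable} if every Lipschitz curve $\gamma\colon\R\to\R^2$ has the following property at almost every $t$: the derivative $(f\circ\gamma)'(t)$ exists and equals $v\cdot\gamma'(t)$ for all $v\in\partial^cf(\gamma(t))$. The \emph{weak Sard condition} asks that $f$ take a single value on each connected component of $\crit f$.
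\end{defn}

\begin{defn}[Accumulation sets]
The set of subsequential limits of $\{x_i\}_i$ is written $\acc\{x_i\}_i$. A point belongs to the \emph{essential accumulation set} $\essacc\{x_i\}_i$ when each of its neighborhoods $U$ satisfies
\begin{equation}\label{eq:essacc}
 \limsup_{N\to+\infty}\frac{\sum_{i\leq N,\;x_i\in U}\varepsilon_i}{\sum_{i\leq N}\varepsilon_i}>0.
\end{equation}
\end{defn}

\begin{defn}[Whitney stratifiability]
We call $f$ \emph{Whitney $C^\infty$ stratifiable} if its graph has a locally finite partition into connected $C^\infty$ submanifolds with the following property. Whenever a piece $Y$ meets the closure of another piece $X$, we have $Y\subset\overline X$, and $T_yY$ is contained in every limit of tangent spaces $T_{z_k}X$ with $z_k\to y\in Y$ (Whitney's condition A).
\end{defn}

\paragraph{Summary of the results.}
Consider a bounded subgradient sequence of a path-differentiable function on the plane. We group the twelve questions of \cite{RZ} as follows, with the original numbers in parentheses.

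\begin{enumerate}[label=Q\arabic*.,ref=Q\arabic*]
\item \emph{Is convergence guaranteed by stratifiability, the weak Sard condition and a Kurdyka--\L{}ojasiewicz inequality?} (1, 9)

It is not, even for $\varepsilon_i=1/i$; see Theorem \ref{thm:circle}. By contrast, Lai and Song \cite{LS} prove convergence for such steps when $f$ is definable in a polynomially bounded o-minimal structure.

\item \emph{Can there be infinitely many limiting measures?} (11)

Yes. Proposition \ref{prop:measures} exhibits a circle of them.

\item \emph{Do the values converge, and are the limit points critical?} (2, 3)

Both statements hold under the weak Sard condition \cite{BPR}, and both fail in Theorem \ref{thm:fractal}.

\item \emph{Do slowdown, oscillation compensation and perpendicularity hold on the whole accumulation set?} (6, 7, 8)

These properties, studied in \cite{BPR}, all fail in Theorem \ref{thm:fractal}; see \ref{C:slow}--\ref{C:perp} for the exact statements.

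\item \emph{Is the essential accumulation set connected, or equal to the accumulation set? Is the dimension of these sets at most one?} (4, 5, 10)

The same example gives a negative answer to each question. The dimension can be any $d\in(1,2)$, where \cite{RZ} reaches $d\leq\log4/\log3$. By Proposition \ref{prop:sard} the answers stay negative under the weak Sard condition. Whether the two sets can differ in that case was left open in question 4 of \cite{RZ}.

\item \emph{Does it help if the iterates avoid the singularities of $f$?} (12)

No. Each of our functions is $C^\infty$ near every iterate.
\end{enumerate}

The main simplification is in the fractal example. In \cite{RZ}, following Whitney \cite{Whitney}, the fractal consists of a Cantor set and infinitely many smooth arcs. Along those arcs the chain rule constrains the subgradients. This leads to a staircase function on the fractal, a valley around each arc, a Whitney-type extension to the plane, and a sequence that bounces across the valleys subject to seven conditions. We use a von Koch curve instead. Lipschitz curves have zero velocity at almost all the times they spend on it, so there the chain rule imposes \emph{no} constraint. We may therefore choose the sequence first and prescribe the gradients at the iterates afterwards, starting from a linear function. None of the four steps above is needed.

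Several ingredients are borrowed. From \cite{RZ} we take the circle sequence (up to minor changes), the idea of correcting a function by bumps at the iterates, and the plan of climbing along a fractal and descending along a smooth arc. Thus Section \ref{sec:circle} is a shorter verification of his first example, while Section \ref{sec:fractal} is a different construction. That suitable fractals are negligible for the chain rule is used in the appendix of \cite{RZ}, for the Cantor part of the curve, and also by Pauwels \cite{Pauwels}. The properties of von Koch curves that we need are classical (see \cite{Assouad} for the main estimate), and such curves are known to yield examples of Whitney's type \cite{Norton,Hajlasz}. We prove these properties in full. Beyond calculus we use only Lebesgue's differentiation and density theorems and, in Proposition \ref{prop:sard}, Sard's theorem.

\paragraph{Notation.}
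We write $u(\theta)=(\cos\theta,\sin\theta)$ and $\e=(1,0)$. The unit circle is $S^1$, open balls are $B_r(x)$, the indicator function of $F$ is $\one_F$, and the Lipschitz constant of $g$ is $\lip(g)$. Hausdorff measure and dimension are $\mathcal H^d$ and $\dim$. The relation $A\asymp B$ means that $C^{-1}B\leq A\leq CB$ for some $C>0$ depending only on the parameter $d$ of Section \ref{sec:fractal}.

\section{The circle example}\label{sec:circle}

The first objective is a small $C^1$ perturbation of the distance to $S^1$. We build it in Section \ref{sec:construction}, using a lemma that will serve for both examples, and find its limiting measures in Section \ref{sec:measures}.

\subsection{Construction and properties}\label{sec:construction}

For $i\geq3$ put
\[
 x_i=\Big(1+\frac{(-1)^i}{2i}\Big)u(\vartheta_i),\qquad \vartheta_i=\log\log i,\qquad \varepsilon_i=\frac1i,\qquad v_i=\frac{x_i-x_{i+1}}{\varepsilon_i}.
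\]
The norms of the $x_i$ are distinct, differ from $1$ and tend to $1$. The angles tend to infinity with vanishing increments. Hence $\acc\{x_i\}_i=S^1$, and the sequence diverges.

\begin{thm}\label{thm:circle}
There are an index $i_0$ and a Lipschitz function $f\colon\R^2\to\R$ such that:
\begin{enumerate}[label=\roman*.,ref=(\roman*)]
\item\label{c:seq} $f$ is $C^\infty$ outside $S^1\cup\{0\}$, and $x_{i+1}=x_i-\varepsilon_i\nabla f(x_i)$ for $i\geq i_0$.
\item\label{c:clarke} For $p\in S^1$ we have $f(p)=0$ and $\partial^cf(p)=\{\lambda p:|\lambda|\leq1\}$.
\item\label{c:KL} $\crit f=S^1\cup\{0\}$, the weak Sard condition holds, and the Kurdyka--\L{}ojasiewicz inequality $\|\nabla f\|>1/2$ holds outside $\crit f$.
\item\label{c:strat} $f$ is Whitney $C^\infty$ stratifiable and path-differentiable.
\end{enumerate}
\end{thm}

The proof rests on the fact that gradients can be prescribed freely at isolated points.

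\begin{lem}\label{lem:bumps}
Let $\{x_i\}_i$ be any bounded sequence of distinct points of $\R^2$, none of which lies in $K=\acc\{x_i\}_i$, and let $\{w_i\}_i\subset\R^2$ be bounded. There is a function $b\colon\R^2\to\R$ such that:
\begin{enumerate}[label=\roman*.,ref=(\roman*)]
\item\label{b:lip} $\lip(b)\leq M\sup_i\|w_i\|$, where $M$ is an absolute constant.
\item\label{b:smooth} $b$ vanishes on $K$, is $C^\infty$ outside $K$, and satisfies $\nabla b(x_i)=w_i$ for all $i$.
\item\label{b:C1} If $\Omega$ is open and $\one_F(x_i)w_i\to0$ for every compact $F\subset\Omega$, then $b$ is $C^1$ on $\Omega$ and $\nabla b=0$ on $\Omega\cap K$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $r_i$ be one third of the distance from $x_i$ to the compact set $K\cup\{x_j:j\neq i\}$. Then $r_i>0$, $r_i\to0$, and the balls $B_i=B_{r_i}(x_i)$ are disjoint from each other and from $K$. Fix a $C^\infty$ function $\psi\colon\R^2\to[0,1]$ supported in $B_1(0)$ and equal to $1$ near $0$, and set
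\[
 b=\sum_ib_i,\qquad b_i(x)=\psi\Big(\frac{x-x_i}{r_i}\Big)\;w_i\cdot(x-x_i).
\]
The function $b_i$ is supported in $B_i$, and $\|\nabla b_i\|\leq M\|w_i\|$ with $M=1+\lip(\psi)$. As the supports are disjoint, every partial sum obeys the bound in \ref{b:lip}, and so does the pointwise limit $b$. Each point outside $K$ has a neighborhood that meets only finitely many $B_i$, and \ref{b:smooth} follows.

For \ref{b:C1}, take a ball $D=B_r(p)$ with $F=\overline{B_{2r}(p)}\subset\Omega$. For large $i$, the ball $B_i$ can meet $D$ only if $x_i\in F$, so $\sup_D\|\nabla b_i\|\to0$. By disjointness again, $\sum_i\nabla b_i$ converges uniformly on $D$. Thus $b$ is $C^1$ on $D$ with gradient $\sum_i\nabla b_i$, and every term of this sum vanishes on $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:circle}]
Let $\phi(x)=\big|\|x\|-1\big|$. Since $0<\vartheta_{i+1}-\vartheta_i\leq1/(i\log i)$,
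\begin{equation}\label{eq:vcircle}
 v_i=(-1)^i\Big(\frac12+\frac{i}{2(i+1)}\Big)u(\vartheta_i)+O\Big(\frac1{\log i}\Big)=(-1)^iu(\vartheta_i)+o(1).
\end{equation}
As $\nabla\phi(x_i)=(-1)^iu(\vartheta_i)$, the vectors $w_i=v_i-\nabla\phi(x_i)$ tend to $0$. Choose $i_0$ with $M\sup_{i\geq i_0}\|w_i\|<1/2$, and apply Lemma \ref{lem:bumps} to the indices $i\geq i_0$ with $\Omega=\R^2$. The resulting $b$ is $C^1$, satisfies $\|\nabla b\|<1/2$, and vanishes on $S^1$ together with its gradient. Put
\[f=\phi+b.\]
Item \ref{c:seq} holds by construction. Since $b$ is $C^1$, we have $\partial^cf=\partial^c\phi+\nabla b$. Now $\partial^c\phi$ is the segment $[-p,p]$ at $p\in S^1$, the closed unit disk at $0$, and a single unit vector elsewhere. This gives \ref{c:clarke} and \ref{c:KL}.

Split the graph of $f$ into its parts over $\{0\}$, $\{0<\|x\|<1\}$, $S^1$ and $\{\|x\|>1\}$. These are connected $C^\infty$ manifolds, and the closure of each is a union of parts. Condition A is trivial for the one-point part. Over $p\in S^1$, the limits of tangent planes are the graphs of the linear forms $w\mapsto\pm p\cdot w$, and both contain $T_pS^1\times\{0\}$. So $f$ is stratifiable.

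Finally, let $\gamma$ be a Lipschitz curve. Discarding a null set of times $t$, assume that $\gamma$ and $f\circ\gamma$ are differentiable at $t$, and that $t$ is not an isolated point of $\gamma^{-1}(S^1)$ or $\gamma^{-1}(0)$. If $t$ lies in neither set, the usual chain rule applies. If it lies in one of them, take difference quotients within that set. We find that $(f\circ\gamma)'(t)=0$, and that $\gamma'(t)$ is tangent to $S^1$ in the first case and zero in the second. In both cases $v\cdot\gamma'(t)=0$ for all $v\in\partial^cf(\gamma(t))$.
\end{proof}

\subsection{The limiting measures}\label{sec:measures}

Let $t_i=\sum_{i_0\leq j<i}\varepsilon_j$, and let $\gamma$ be the curve with $\gamma(t_i)=x_i$ that is affine on each $[t_i,t_{i+1}]$. For a continuous function $\varphi$ on $\R^2\times\R^2$, write
\[\Phi(\theta)=\tfrac12\big[\varphi(u(\theta),u(\theta))+\varphi(u(\theta),-u(\theta))\big].\]
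Define probability measures $\mu_N$ and $\mu^\theta$ by
\[
 \int\varphi\,d\mu_N=\frac1N\int_0^N\varphi(\gamma(t),\gamma'(t))\,dt,\qquad
 \int\varphi\,d\mu^\theta=\int_0^{2\pi}\Phi(\theta-s)\frac{e^{-s}}{1-e^{-2\pi}}\,ds.
\]
Each $\mu^\theta$ is invariant under $(x,v)\mapsto(x,-v)$. It is therefore \emph{closed}, meaning that $\int\nabla g(x)\cdot v\,d\mu^\theta=0$ for all smooth $g$.

\begin{prop}\label{prop:measures}
The weak* limit points of $\{\mu_N\}_N$ are exactly the measures $\mu^\theta$, $0\leq\theta<2\pi$, and these are distinct. Moreover $\essacc\{x_i\}_i=S^1$.
\end{prop}

\begin{proof}
Since $t_i=\log i+O(1)$, on $[t_i,t_{i+2}]$ we have $\log t=\vartheta_i+o(1)$ and $\gamma(t)=u(\vartheta_i)+o(1)$. By \eqref{eq:vcircle} we also have $\gamma'(t)=\pm u(\vartheta_i)+o(1)$, each sign occupying a fraction $\frac12+o(1)$ of the interval. By uniform continuity, the means of $\varphi(\gamma,\gamma')$ and of $\Phi(\log t)$ over this interval differ by $o(1)$. Sum over every other $i$ and substitute $t=Ne^{-s}$:
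\[
 \int\varphi\,d\mu_N+o(1)=\frac1N\int_0^N\Phi(\log t)\,dt=\int_0^\infty\Phi(\log N-s)e^{-s}\,ds=\int\varphi\,d\mu^{\log N}.
\]
The map $\theta\mapsto\mu^\theta$ is continuous and $2\pi$-periodic, and $\log N$ accumulates everywhere modulo $2\pi$. This identifies the limit points. The position marginal of $\mu^\theta$ has a positive density on $S^1$ whose only jump is at $u(\theta)$. The jump distinguishes the measures, and positivity gives \eqref{eq:essacc} at every point of $S^1$.
\end{proof}

\section{The fractal example}\label{sec:fractal}

The claims below are numbered as in \cite[Section 3]{RZ}.

\begin{thm}\label{thm:fractal}
Let $1<d<2$, and let $\{\varepsilon_i\}_{i\geq0}$ be any admissible step sizes. There are a Lipschitz function $f\colon\R^2\to\R$ and a bounded sequence $\{x_i\}_i$ such that $f$ is $C^\infty$ near each $x_i$, $x_{i+1}=x_i-\varepsilon_iv_i$ with $v_i=\nabla f(x_i)$, and the sets $K=\acc\{x_i\}_i$ and $E=\essacc\{x_i\}_i$ satisfy the following.
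\begin{enumerate}[label=C\arabic*.,ref=C\arabic*]
\item\label{C:path} $f$ is path-differentiable.
\item\label{C:values} $f(E)=f(K)=[0,1]\subset f(\crit f)$.
\item\label{C:crit} $K\cap\crit f=E\neq K$, and $E$ is disconnected.
\item\label{C:div} Both $\{x_i\}_i$ and $\{f(x_i)\}_i$ diverge.
\item\label{C:dim} $\dim E=\dim K=d$.
\item\label{C:slow} Slowdown fails: there are distinct $x,y\in K$ and indices $i_k<i_k'<i_{k+1}$ with $x_{i_k}\to x$, $x_{i'_k}\to y$ and
\[\sup_k\sum_{j=i_k}^{i'_k}\varepsilon_j<+\infty.\]
The two points can be taken both in $K\setminus E$, or both in $E$.\footnote{Claim C6 of \cite{RZ} is printed with the empty set $E\setminus K$, and question 6 there uses two points of $E$. We cover both possible readings.}
\item\label{C:comp} Oscillation compensation fails on $K\setminus E$: if $Q\colon\R^2\to[0,1]$ is continuous, is positive somewhere on $K$, and has support disjoint from $E$, then
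\[\lim_{N\to+\infty}\frac{\sum_{i\leq N}\varepsilon_iQ(x_i)v_i}{\sum_{i\leq N}\varepsilon_iQ(x_i)}=\e\neq0.\]
\item\label{C:perp} Perpendicularity fails on $K\setminus E$: near each $p\in K\setminus E$ the set $K$ is a segment parallel to $\e$, and $v_{i_k}\to\e$ for every subsequence $x_{i_k}\to p$.
\end{enumerate}
\end{thm}

\paragraph{Outline.}
Think of $x\mapsto\e\cdot x$ as a height. We draw a path that repeatedly climbs a von Koch curve $\Gamma$, more slowly each time, and descends the base segment $J$ by gradient flow. A halt halfway down will make $E$ disconnected. We sample this path and let Lemma \ref{lem:bumps} supply the right gradients at the samples. The corrections tend to zero except near $\Gamma$ and the halting point, and there the chain rule holds for trivial reasons.

\paragraph{The von Koch curve.}
Identify $\R^2$ with $\mathbb C$, and let $J=[0,1]$. Put $\rho=2^{-1/d}$, so that $\frac14<\rho^2<\frac12$. Let $a$ be the point of the upper half-plane at distance $\rho$ from both $0$ and $1$, and let $\Delta$ be the closed triangle with vertices $0,a,1$. The maps
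\[S_0(z)=a\bar z,\qquad S_1(z)=a+\bar a\bar z\]
are similarities of ratio $\rho$. They send $0,a,1$ to $0,\rho^2,a$ and to $a,1-\rho^2,1$, respectively. So the triangles $\Delta_0=S_0(\Delta)$ and $\Delta_1=S_1(\Delta)$ lie in $\Delta$, on opposite sides of the line $\operatorname{Re}z=\frac12$, which they touch only at $a$. Define $\kappa_0(s)=s$ and
\begin{equation}\label{eq:koch}
 \kappa_{k+1}(s)=\begin{cases}S_0(\kappa_k(2s)),&0\leq s\leq\frac12,\\ S_1(\kappa_k(2s-1)),&\frac12\leq s\leq1.\end{cases}
\end{equation}
By induction, $\kappa_k$ is a polygonal path in $\Delta$ from $0$ to $1$ with speed $(2\rho)^k$, and $\|\kappa_{k+1}-\kappa_k\|_\infty\leq\rho^k$. Let $\kappa$ be the uniform limit, and set
\[\Gamma=\kappa([0,1]),\qquad K=\Gamma\cup J,\qquad E=\Gamma\cup\{\tfrac12\}.\]
We will see that $K$ and $E$ are the two accumulation sets. Since $\Gamma\subset\Delta_0\cup\Delta_1$,
\begin{equation}\label{eq:gap}
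 \Gamma\text{ does not meet the subinterval }(\rho^2,1-\rho^2)\text{ of }J.
\end{equation}

\begin{lem}\label{lem:holder}
For $s,t\in[0,1]$ we have $\|\kappa(s)-\kappa(t)\|\asymp|s-t|^{1/d}$.
\end{lem}

The short proof is in Appendix \ref{sec:appendix}. The lemma gives $(\diam\kappa(A))^d\asymp\diam A$ for all $A\subset[0,1]$, so $\mathcal H^d(\Gamma)\asymp\mathcal H^1([0,1])$. Therefore
\begin{equation}\label{eq:dim}
 \dim\Gamma=\dim E=\dim K=d.
\end{equation}
It also implies that $E$ is purely unrectifiable, in the following form.

\begin{lem}\label{lem:unrect}
If $\gamma\colon\R\to\R^2$ is Lipschitz, then $\gamma'(t)=0$ for almost every $t\in\gamma^{-1}(E)$.
\end{lem}

\begin{proof}
At a non-isolated point of $\gamma^{-1}(\frac12)$ the derivative is zero if it exists. By Lebesgue's theorems, it remains to consider a density point $t$ of $A=\gamma^{-1}(\Gamma)$ at which $\gamma$ is differentiable. Fix an integer $m\geq1$. By density, as $h\to0^+$ there are $\tau_0,\dots,\tau_m\in A$ with $\tau_j=t+jh+o(h)$, and then $\gamma(\tau_j)=\gamma(t)+jh\gamma'(t)+o(h)$. Write $\gamma(\tau_j)=\kappa(s_j)$. Lemma \ref{lem:holder} turns the inequality $|s_m-s_0|\leq\sum_j|s_j-s_{j-1}|$ into
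\[\|\gamma(\tau_m)-\gamma(\tau_0)\|^d\leq C\sum_{j=1}^m\|\gamma(\tau_j)-\gamma(\tau_{j-1})\|^d,\]
with $C$ depending only on $d$. Dividing by $h^d$ and letting $h\to0$ gives $m^d\|\gamma'(t)\|^d\leq Cm\|\gamma'(t)\|^d$. Since $d>1$ and $m$ is arbitrary, $\gamma'(t)=0$.
\end{proof}

\paragraph{A guiding path.}
Let $c\colon[0,+\infty)\to\Delta$ run through laps $k=1,2,\dots$, where lap $k$ is as follows.
\begin{itemize}
\item Go from $0$ to $1$ along $t\mapsto\kappa_k(2^{-k}t)$. This takes time $2^k$, at speed $\rho^k$.
\item Return from $1$ to $0$ along $J$ at unit speed, except for a halt of duration $2^k$ at $\frac12$.
\end{itemize}
Call a time \emph{fast} if $c$ is then in motion on a return trip, and \emph{slow} otherwise. Thus $c'=-\e$ at fast times. The path has three further properties.
\begin{enumerate}[label=S\arabic*.,ref=S\arabic*]
\item\label{S:limit} It is $1$-Lipschitz, and its set of limit points as $t\to+\infty$ is $K$. Along slow times, both its speed and its distance to $E$ tend to $0$.
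\item\label{S:time} Lap $k$ ends at a time between $2^k$ and $2^{k+3}$, and the fast times in $[0,T]$ have measure $o(T)$.
\item\label{S:stay} Given $p\in E$ and $r>0$, there is $\delta>0$ such that, for all large $k$, lap $k$ contains an interval $I_k$ of slow times of length $\delta2^k$ with $c(I_k)\subset B_r(p)$.
\end{enumerate}
Indeed, \ref{S:limit} follows from $\rho<1$ and the uniform convergence $\kappa_k\to\kappa$. For \ref{S:time}, lap $k$ has $2^{k+1}$ units of slow time and one unit of fast time. For \ref{S:stay}, use the halt if $p=\frac12$. If $p\in\Gamma$, take an interval of some length $\delta>0$ that $\kappa$ maps into $B_{r/2}(p)$; for large $k$, $\kappa_k$ maps it into $B_r(p)$.

\paragraph{The sequence $\{x_i\}_i$.}
Let $t_i=\sum_{j<i}\varepsilon_j$, and call $[t_i,t_{i+1}]$ the $i$-th \emph{step}. By \eqref{eq:dim}, the compact set $K$ has empty interior. So we can choose, one after another, distinct points
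\[x_i\notin K\qquad\text{with}\qquad\|x_i-c(t_i)\|\leq\varepsilon_{i-1}\varepsilon_i,\]
where $\varepsilon_{-1}=1$. Put $v_i=(x_i-x_{i+1})/\varepsilon_i$. Then
\begin{equation}\label{eq:track}
 \max_{t_i\leq t\leq t_{i+1}}\|x_i-c(t)\|\to0,\qquad
 \Big\|v_i+\frac1{\varepsilon_i}\int_{t_i}^{t_{i+1}}c'(t)\,dt\Big\|\leq\varepsilon_{i-1}+\varepsilon_{i+1}\to0.
\end{equation}
Together with \ref{S:limit}, this shows that $\{x_i\}_i$ and $\{v_i\}_i$ are bounded and that $\acc\{x_i\}_i=K$. A closed set $F$ disjoint from $E$ is at positive distance from $E$, so for the same reasons
\begin{equation}\label{eq:fast}
 \text{for all large $i$ with $x_i\in F$, the $i$-th step contains only fast times.}
\end{equation}
Since $c'=-\e$ at those times, \eqref{eq:track} yields
\begin{equation}\label{eq:velocity}
 \one_F(x_i)\,(v_i-\e)\to0\qquad\text{for every closed $F$ disjoint from $E$.}
\end{equation}

\paragraph{The function $f$.}
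Let $b$ be given by Lemma \ref{lem:bumps} for the points $x_i$ and the vectors $w_i=v_i-\e$.

\begin{prop}\label{prop:f}
The function $f(x)=\e\cdot x+b(x)$ has these properties:
\begin{enumerate}[label=\roman*.,ref=(\roman*)]
\item\label{f:basic} It is Lipschitz, is $C^\infty$ outside $K$, equals $\e\cdot x$ on $K$, and satisfies $\nabla f(x_i)=v_i$.
\item\label{f:C1} It is $C^1$ outside $E$, and $\nabla f=\e$ on $K\setminus E$.
\item\label{f:crit} $K\cap\crit f=E$.
\item\label{f:path} It is path-differentiable.
\end{enumerate}
\end{prop}

\begin{proof}
Items \ref{f:basic} and \ref{f:C1} restate Lemma \ref{lem:bumps}, which applies with $\Omega=\R^2\setminus E$ by \eqref{eq:velocity}.

By \ref{f:C1}, no point of $K\setminus E$ is critical. Let $p\in E$ and $r>0$. For large $k$, the interval $I_k$ of \ref{S:stay} contains a whole step, say the $i$-th. By \eqref{eq:track} and \ref{S:limit} we then have $x_i\in B_{2r}(p)$ and $\|\nabla f(x_i)\|=\|v_i\|<r$, once $k$ is large enough. As $r$ is arbitrary, $0\in\partial^cf(p)$. This proves \ref{f:crit}.

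Let $\gamma$ be a Lipschitz curve. By Lemma \ref{lem:unrect}, at almost every $t$ the derivative $\gamma'(t)$ exists, and either $\gamma(t)\notin E$ or $\gamma'(t)=0$. In the first case $f$ is $C^1$ near $\gamma(t)$ and the usual chain rule applies. In the second, $(f\circ\gamma)'(t)=0$ because $f$ is Lipschitz, and $v\cdot\gamma'(t)=0$ for every vector $v$. This proves \ref{f:path}.
\end{proof}

\begin{lem}\label{lem:essacc}
$\essacc\{x_i\}_i=E$.
\end{lem}

\begin{proof}
If $p\notin E$, take a ball $U$ around $p$ whose closure misses $E$. By \eqref{eq:fast} and \ref{S:time}, the quotient in \eqref{eq:essacc} tends to $0$.

If $p\in E$ and $U=B_{2r}(p)$, take $I_k$ from \ref{S:stay}. For large $k$, every step that meets $I_k$ has $x_i\in U$, by \eqref{eq:track}. When $N$ is the index of the last such step, the quotient in \eqref{eq:essacc} is at least $\delta2^k/(2^{k+3}+\varepsilon_N)$, which tends to $\delta/8>0$.
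\end{proof}

\paragraph{Conclusion.}
We can now check the claims.

\begin{proof}[Proof of Theorem \ref{thm:fractal}]
We have shown that $K$ and $E$ are the two accumulation sets. Proposition \ref{prop:f} gives the recursion, smoothness near the iterates, \ref{C:path}, and $K\cap\crit f=E$. By \eqref{eq:gap}, the point $\frac12$ is isolated in $E$ and the interval $(\rho^2,\frac12)$ lies in $K\setminus E$, which completes \ref{C:crit}. On $K\subset\Delta$ the function $f$ is the first coordinate, and $\Gamma$ joins $0$ to $1$. This gives \ref{C:values}, and hence \ref{C:div}. Claim \ref{C:dim} is \eqref{eq:dim}.

For \ref{C:slow}, take points $0\leq y<x\leq\frac12$ of $J$. After its halt in lap $k$, the path goes from $x$ to $y$ in time $x-y$. Let $i_k$ and $i'_k$ be the indices of steps containing the start and the end of this passage. Then $x_{i_k}\to x$, $x_{i'_k}\to y$ and $\sum_{j=i_k}^{i'_k}\varepsilon_j\to x-y$. Also $i_k<i'_k<i_{k+1}$ once finitely many $k$ are dropped. Choose $\rho^2<y<x<\frac12$ for a pair in $K\setminus E$, or $x=\frac12$ and $y=0$ for a pair in $E$.

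In \ref{C:comp}, the function $Q$ is bounded below by a positive constant near some point of $J$. Every lap spends at least a fixed time near that point, so $\sum_i\varepsilon_iQ(x_i)=+\infty$ by \eqref{eq:track}. By \eqref{eq:velocity} with $F=\supp Q$, the vectors $v_i$ that carry positive weight tend to $\e$, and hence so do their weighted means.

Finally, a point $p\in K\setminus E$ lies in $(0,1)\subset J$, and $K$ coincides with $J$ near $p$. So \ref{C:perp} is \eqref{eq:velocity} for a small closed ball $F$ around $p$.
\end{proof}

Slowing the return trips gives the version with the weak Sard condition.

\begin{prop}\label{prop:sard}
Let $d$ and $\{\varepsilon_i\}_i$ be as in Theorem \ref{thm:fractal}. There is a Lipschitz $C^1$ function that satisfies the weak Sard condition and has a bounded subgradient sequence with these step sizes such that $\acc\{x_i\}_i=K$ and $\essacc\{x_i\}_i=E$. The function is path-differentiable, and is $C^\infty$ near each $x_i$.
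\end{prop}

\begin{proof}
Make the return trip of lap $k$ at speed $1/k$, and choose $x_i$ and $v_i$ as before. Lap $k$ now has $k$ units of fast time, so \ref{S:limit}--\ref{S:stay} still hold. Hence so do \eqref{eq:track}, \eqref{eq:fast}, the equality $\acc\{x_i\}_i=K$ and Lemma \ref{lem:essacc}, which used nothing else about $c$. The speed of $c$ now tends to $0$, so $v_i\to0$. Lemma \ref{lem:bumps}, with $w_i=v_i$ and $\Omega=\R^2$, gives a Lipschitz $C^1$ function $b$ with $\nabla b(x_i)=v_i$. Being $C^1$, it is path-differentiable.

Sard's theorem \cite{Sard} says that the critical values of a real $C^\infty$ function on an open subset of $\R^2$ form a null set. Since $b$ is $C^\infty$ outside $K$ and zero on $K$, the set $b(\crit b)$ is null. The image of a connected component of $\crit b$ is an interval in this set, and so is a single point.
\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:holder}}\label{sec:appendix}

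For $s<t$ let $R(s,t)=\|\kappa(s)-\kappa(t)\|/(t-s)^{1/d}$; we must show that $R\asymp1$. The curve $\kappa$ satisfies \eqref{eq:koch} with the subscripts of $\kappa$ removed. As $\rho=2^{-1/d}$, we get $R(s,t)=R(2s,2t)$ if $t\leq\frac12$, and $R(s,t)=R(2s-1,2t-1)$ if $s\geq\frac12$. Each substitution doubles $t-s$, and preserves each of the conditions $s=0$ and $t=1$. After finitely many substitutions we reach $s<\frac12<t$, so that $\kappa(s)\in\Delta_0$ and $\kappa(t)\in\Delta_1$.

If $s=0$ or $t=1$, both $t-s$ and $\|\kappa(s)-\kappa(t)\|$ now lie in $[\frac12,1]$. This proves the estimate for all pairs that contain an endpoint of $[0,1]$.

For a general pair $s<\frac12<t$, recall that the triangles $\Delta_0$ and $\Delta_1$ meet only at their common vertex $a$. The angle between $\kappa(s)-a$ and $\kappa(t)-a$ is therefore at least a positive constant depending on $d$. By the law of cosines and the endpoint case,
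\begin{align*}
 \|\kappa(s)-\kappa(t)\|&\asymp\|\kappa(s)-a\|+\|\kappa(t)-a\|\\
 &=\rho\,\|\kappa(2s)-\kappa(1)\|+\rho\,\|\kappa(2t-1)-\kappa(0)\|\\
 &\asymp(1-2s)^{1/d}+(2t-1)^{1/d}\asymp(t-s)^{1/d}.
\end{align*}
This proves the lemma.\qed

\end{document}
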